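# MORE PRINCIPAL POINTS CAN SPAN FEWER PRINCIPAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

A set of $k$ principal points of a multivariate normal distribution minimizes the mean squared distance to the nearest of $k$ points. By a theorem of Tarpey, Li and Flury, it spans the subspace of the first $q$ principal components, for some $q\le k-1$. We ask whether $q$ is nondecreasing in $k$, and show that it need not be. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix. We prove two results as $k\to\infty$: (1) If $\lambda_{k-1}/\lambda_1\ge 1-A/k$ for a fixed $A<2$, then $q=k-o(k)$. (2) If $\lambda_1$ has multiplicity $n$, where $n\le k\le 2n$, and $\lambda_{n+1}/\lambda_1\le 1-A/k$ for a fixed $A>2$, then $q=n+o(k)$. The critical ratio $1-2/k$ increases with $k$. Hence, for suitable nearly spherical normal distributions of high dimension, an arbitrarily small relative increase in $k$ removes almost half of the components, and a single additional point can remove arbitrarily many.

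*AMS 2020 subject classifications.* Primary 62H30; secondary 62H25, 60G70.

*Key words and phrases.* Critical dimension, Gaussian correlation inequality, k-means, principal components, quantization.

## 1. Introduction

Principal points [Flury (1990)] summarize a $p$-variate random vector $X$ by $k$ points, chosen to minimize the mean squared distance from $X$ to the closest one. They are the population version of k-means centers and are also known as optimal quantizers. Tarpey, Li and Flury (1995) tied them to principal components: for an elliptical distribution, $k$ principal points span the subspace of the first $q$ components, for some $q=q(k)\le k-1$.

For a nonsingular normal distribution $q(2)=1$, and $q(k)=p$ for all large $k$ because the loss tends to zero. It is tempting to picture the components being taken up one after another in between. We ask whether this picture is correct. Once the principal points use a principal component, do they keep it?

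They need not. Fix $1<\beta<2$, and let $X$ be $2n$-variate normal, with $n$ eigenvalues equal to $1$ and $n$ equal to $1-\beta/n$. We shall prove that, as $n\to\infty$ with $k\le 2n$ and $k/n\to x>0$,
$$
\frac{q(k)}{n}\longrightarrow\begin{cases}x,& x<2/\beta,\\ 1,& x>2/\beta.\end{cases}\tag{1.1}
$$
For $\beta$ near 1, the principal points thus take up nearly all the minor components and then give nearly all of them back.

The cause is a competition that Tarpey, Li and Flury met in their numerical example, where four points could form a tetrahedron or a cross. In general a regular simplex needs $k-1$ dimensions, and a cross needs $k/2$. For a spherical normal distribution the simplex explains more variance, by a factor of about $1+1/k$. If half of its dimensions have relative variance $\lambda<1$, however, it loses a factor of about $(1+\lambda)/2$. The advantage fades as $k$ grows and the price does not, and the two balance at $\lambda=1-2/k$.

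A proof must overcome two difficulties. All sets of $k$ points have to be compared with relative error $o(1/k)$. Moreover, very small coordinates hardly affect the loss but count fully in the dimension, so they must be excluded separately.

Tarpey (1998) studied symmetric patterns of self-consistent points, including the cross and the simplex. Gou and Long (2026a) determined three principal points of the spherical normal. Gou and Long (2026b) showed that the sixteen-point cross is a local minimum for the spherical normal in eight dimensions and a saddle point in higher dimensions. Mulgund (2026) proved that the regular simplex maximizes the expected maximum of standard normal variables, and we use his method of exponential tilting. Spherical codes with at most twice as many points as dimensions are studied, for other criteria, by Alcala et al. (2026). In functional quantization $q(k)$ is called the critical dimension, and Luschgy and Pagès (2014) bound its growth from below for fixed Gaussian processes with regularly varying eigenvalues. We have found no earlier result on the monotonicity of $q(k)$.

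The plan of the article is as follows. Section 2 gives notation and preliminary lemmas. Section 3 estimates the normal probability of a polyhedron with distant faces, and Section 4 derives from it a bound on the variance explained by $k$ points. The main theorems are stated and proved in Section 5. Section 6 illustrates the threshold with an exact calculation, and Section 7 discusses open problems.

## 2. Preliminaries

Throughout, $X$ is $\mathcal N_p(0,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $1=\lambda_1\ge\dots\ge\lambda_p>0$. This normalization does not affect $q$. The domain of attraction $D_j$ of $y_j$ is the set of points to which $y_j$ is the nearest of $y_1,\dots,y_k$. Principal points exist, are distinct, and are self-consistent, meaning that $E[X\mid X\in D_j]=y_j$ [Flury (1993), Graf and Luschgy (2000)]. For a suitable choice of eigenvectors they span the first $q\le k-1$ coordinate axes [Tarpey, Li and Flury (1995), Lemma 2.1 and Theorem 4.1].

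Put $W=\Lambda^{-1/2}X$. Given $y_1,\dots,y_k$, write $v_j=\Lambda^{1/2}y_j=\sigma_ju_j$ with $\sigma_j\ge0$ and $\|u_j\|=1$, and set
$$
G_j=u_j'W,\qquad \rho_{ij}=u_i'u_j,\qquad d_j=u_j'(\Lambda^{-1}-I)u_j\ge0,
$$
$$
Z_j=y_j'X-\tfrac12\|y_j\|^2=\sigma_jG_j-\tfrac12\sigma_j^2(1+d_j).
$$
Principal points maximize the explained variance
$$
V=\operatorname{tr}\Lambda-E\min_j\|X-y_j\|^2=2E\max_jZ_j .
$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $Q=1-\Phi$, and $\varphi_r(x,y)$ for the standard bivariate density with correlation $r$. We use three classical facts. The derivative of a normal density with respect to the covariance of coordinates $i\ne j$ is its mixed derivative in those coordinates [Plackett (1954)]. A normal distribution function increases with the correlations [Slepian (1962)]. Marginals of log-concave functions are log-concave [Prékopa (1973)]. For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Frobenius norm.

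All estimates are for large $k$, uniformly in $p$, $\Lambda$ and the points. The positive constants $c$ and $C$ may depend on the constant $A$ of Section 5. We put
$$
T=2\log k,\qquad \varepsilon=T^{-1/2},\qquad \nu=Ce^{-c\sqrt T},
$$
where $c$, $C$, and hence $\nu$, may change at each occurrence. Thus $T^C\nu$, $\nu^{1/2}$ and $k^{-c}$ are all at most $\nu$. If $k$ nonnegative numbers have sum at most $\nu k$, then all but $\nu k$ of them are at most $\nu$.

Our first lemma turns self-consistency into an eigenvalue equation. For $i\ne j$, let $w_{ij}$ be the density of $Z_i-Z_j$ at zero, multiplied by $\Pr[Z_i=\max_lZ_l\mid Z_i=Z_j]$. Let $L$ be the symmetric matrix with off-diagonal entries $-w_{ij}$ and zero row sums. Matrices of this kind are central in Milman and Neeman (2022). Put $\pi_j=\Pr[X\in D_j]$ and $\Pi=\operatorname{diag}(\pi_j)$.

**LEMMA 2.1.** *For distinct self-consistent points and each coordinate $h$, the vector $z=(v_{1h},\dots,v_{kh})'$ satisfies $Lz=\lambda_h^{-1}\Pi z$.*

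PROOF. The common facet of $\Lambda^{-1/2}D_i$ and $\Lambda^{-1/2}D_j$ has normal $v_j-v_i$ and Gaussian surface measure $w_{ij}\|v_i-v_j\|$. By the divergence theorem, $E[W;X\in D_i]=\sum_jw_{ij}(v_i-v_j)$. By self-consistency, the left side is $\pi_i\Lambda^{-1}v_i$. □

For a closed convex set $K$ with the origin in its interior, define
$$
F(K)=\min_a\,\log E[1_K(W)e^{a'W}].
$$
We need the centered Gaussian correlation inequality: if $f_1,\dots,f_m$ are log-concave, $0<Ef_b(W)<\infty$ and $E[Wf_b(W)]=0$, then
$$
E\prod_b f_b(W)\ge\prod_b Ef_b(W).\tag{2.1}
$$
This follows from Theorem 2.4 and Lemma 2.6 of Nakamura and Tsuji (2025), as in their Section 2.2. The next proof is the tilting argument of Mulgund (2026), with convex sets in place of half-spaces.

**LEMMA 2.2.** $F(K_1\cap\dots\cap K_m)\ge\sum_bF(K_b)$.

PROOF. Let $K=\bigcap K_b$ and $F_b(x)=\inf_\alpha\log E[1_{K_b}(x+W)e^{\alpha'W}]$. This function is nonpositive and upper semicontinuous, and it equals $-\infty$ outside the interior of $K_b$. In the interior there is a unique minimizer $\alpha_b$, the function $f_b(w)=1_{K_b}(x+w)e^{\alpha_b'w}$ satisfies the hypotheses of (2.1), and $\nabla F_b=-\alpha_b$.

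Given $a$, let $x$ maximize $\sum F_b(x)-\frac12\|x-a\|^2$, so that $\sum\alpha_b=a-x$. A translation by $x$ and (2.1) give
$$
\log E[1_Ke^{a'W}]=a'x-\tfrac12\|x\|^2+\log E\prod f_b\ \ge\ \tfrac12\|a\|^2-\tfrac12\|x-a\|^2+\sum F_b(x).
$$
By the choice of $x$, the right side is at least $\sum F_b(0)$. □

For a half-space at distance $t>0$ from the origin we write $F(t)$, with $F(\infty)=0$. Then $F(t)=a^2/2+\log\Phi(t-a)$, where $a=\varphi(t-a)/\Phi(t-a)$. Hence $F'=a>0$ and $F''=-at/(1-at)$. As $t\to\infty$,
$$
F=\log\Phi-\tfrac12\varphi^2+O(t\varphi^3),\qquad F'=\varphi+O(t\varphi^2),\qquad F''\sim-t\varphi.\tag{2.2}
$$

The next lemma converts a lower bound on a log-concave density into an upper bound.

**LEMMA 2.3.** *Let $\gamma$ be the standard normal measure in dimension 1 or 2. Let $h$ be a log-concave probability density with respect to $\gamma$, with mean $b$. Suppose that $h(x)\ge e^{\beta'x}(1-\eta(x))$, where $0\le\eta\le1$, $\int\eta\,d\gamma\le\theta$ and $1/k\le\theta\le T^{-2}$. Then*
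$$
\|\beta\|^2\le C\theta,\qquad \log h(x)\le\beta'x+C\theta(1+\|x\|),\qquad \|b-\beta\|\le C\sqrt T\,\theta .
$$

PROOF. Integrating over $\{\beta'x\ge\|\beta\|,\ \eta\le\frac12\}$ shows that $\|\beta\|\le3$. Next,
$$
e^{\|\beta\|^2/2}-1\le\int e^{\beta'x}\eta\,d\gamma\le C\sqrt\theta,
$$
so $\|\beta\|\le C/\sqrt T$. Splitting the integral at $\|x\|=10\sqrt T$ now bounds it by $C\theta$. This proves the first assertion and gives $\int|h-e^{\beta'x}|\,d\gamma\le C\theta$.

The function $\ell=\log h-\beta'x$ is concave. The convex set $\{\ell\ge-1\}$ misses only measure $O(\theta)$ of the ball of radius 3, so it contains the ball of radius 2. The integral of $|\ell|$ over the latter ball is therefore $O(\theta)$. With $\tau=1/(2+\|x\|)$, average the inequality
$$
\tau\ell(x)\le\ell(\tau x+(1-\tau)z)-(1-\tau)\ell(z)
$$
over $\|z\|\le1$. This gives the second assertion. The third follows by splitting $\int x(h-e^{\beta'x})\,d\gamma$ at $\|x\|=10\sqrt T$. □

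The interaction of two points will be described by the following functions. For $t\ge3$, put
$$
\kappa_t(r)=\frac{\varphi_r(t,t)}{\varphi(t)^2}=\frac{e^{t^2r/(1+r)}}{\sqrt{1-r^2}},\qquad
\psi_t(\rho)=\int_0^\rho(\kappa_t-1)\,dr,\qquad
\omega_t=\int_{-1}^0\kappa_t\,dr .
$$
Then $\psi_t(-1)=1-\omega_t$ and $\omega_t=Q(t)^2/\varphi(t)^2\le t^{-2}$.

**LEMMA 2.4.** *For $|\rho|\le1$ and $z\ge-1$,*
$$
\psi_t(\rho)\ge z\rho-\omega_tz^2.\tag{2.3}
$$
*In particular, $\psi_t(\rho)\ge\rho^2/2$. Moreover, $\psi_t(\rho)\le t^2\rho^2/2$ for $\rho\le0$.*

PROOF. We have $(\log\kappa_t)'\ge(t^2-1)/(1+r)^2$ and $(\log\kappa_t)''\ge-2t^2/(1+r)^3$, so $\kappa_t$ is increasing and convex. The convex conjugate of $\psi_t$ is $\psi_t^*(z)=\int_0^z\chi$, where $\chi(z)=\kappa_t^{-1}(1+z)$ is concave and vanishes at zero. Thus $\chi(z)/z$ is nonincreasing, and so is $\psi_t^*(z)/z^2$. Since $\psi_t^*(-1)=\omega_t$, (2.3) follows. The other assertions follow by taking $z=\rho$ and from $\kappa_t(r)\ge1+t^2r$. □

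## 3. Normal probabilities of polyhedra

In this section $K$ is an intersection of at most $k$ half-spaces $\{u_l'w\le t_l\}$, where the $u_l$ are unit vectors and $Q(t_l)\le T^2/k$. We allow $t_l=\infty$. Note that $t_l^2\ge T-C\log T$ and $\varphi(t_l)\le T^C/k$.

Let $\mu_a$ be the standard normal measure multiplied by $1_K(w)e^{a'w}$ and normalized. Put
$$
\Delta_a=\log E[1_Ke^{a'W}]-\sum_lF(t_l),
$$
which is nonnegative by Lemma 2.2. Under $\mu_a$, let $b_i$ be the mean of $G_i$, let $g_i$ be its density at $t_i$, and let $g_{ij}$ be the density of $(G_i,G_j)$ at $(t_i,t_j)$. These densities are limits from below.

**LEMMA 3.1.** *Let $1/T\le\delta\le\varepsilon$. Let $\mathcal J$ consist of one or two indices with linearly independent $u_i$, such that $t_i\le3\sqrt T$ and $\rho_{il}\le\delta$ for $i\in\mathcal J$ and all $l\ne i$. Let $P$ be the projection on the span of these vectors, and suppose that*
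$$
\theta:=\Delta_a+k^{-1}\sum_l\|Pu_l\|^2\le k^{-1/30}.
$$
*Then $|b_i|\le T^C\sqrt\theta$ for $i\in\mathcal J$. With $\theta'=T^Ce^{C\delta T}\theta$, we also have:*

(a) *$g_i=\varphi(t_i-b_i)(1+O(\theta'))$ if $\mathcal J=\{i\}$;*

(b) *$g_{ij}=\varphi_{\rho_{ij}}(t_i-b_i,t_j-b_j)(1+O(\theta'))$ if $\mathcal J=\{i,j\}$ and $\rho_{ij}\ge-\frac12$;*

(c) *$g_{ij}\le k^{-3}$ if $\mathcal J=\{i,j\}$ and $\rho_{ij}<-\frac12$.*

PROOF. Let $h$ be the density of $PW$ under $\mu_a$, relative to the standard normal measure. It is log-concave. Put $z_l=u_l'x$ and $r_l=\|u_l-Pu_l\|\le1$. If $z_l<t_l$ for all $l$, then Lemma 2.2, applied in the orthogonal complement, gives
$$
\log h(x)\ge a'x-\Delta_a+\sum_l\Big[F\Big(\frac{t_l-z_l}{r_l}\Big)-F(t_l)\Big].
$$
Call $l$ *near* if $\|Pu_l\|>1/T$. There are at most $T^2k\theta$ near indices, and they include $\mathcal J$.

Let $\|x\|\le20\sqrt T$. If $l$ is not near, then $|z_l|\le20/\sqrt T$. By monotonicity of $F$ and (2.2), its term is at least $-F'(t_l)z_l-T^C\|Pu_l\|^2/k$. If $l$ is near, put $\eta_l(x)=\Pr[G_l\ge t_l\mid PW=x]$, computed under the standard normal measure. Its term is at least $-C\eta_l(x)$ as long as $\eta_l(x)\le Q(1)$. Consequently there is a vector $\beta$ such that
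$$
h(x)\ge e^{\beta'x}\Big(1-T^C\theta-C\sum_{l\text{ near}}\eta_l(x)\Big),\qquad\|x\|\le20\sqrt T.\tag{3.1}
$$
Here we take $C\ge1/Q(1)$, so that (3.1) is trivial in the excluded cases. The mean of $\eta_l$ is $Q(t_l)\le T^2/k$. Hence Lemma 2.3 applies with $T^C\theta$ in place of $\theta$, and the bound on $b_i$ follows.

Let $x^*$ be the point of the span with $u_i'x^*=t_i$ for $i\in\mathcal J$. In cases (a) and (b), $x^*$ is a combination of these $u_i$ with coefficients in $[0,6\sqrt T]$. For $l\notin\mathcal J$ this gives $u_l'x^*\le12\delta\sqrt T$, and so $\eta_l(x^*)\le T^Ce^{C\delta T}/k$. For $l\in\mathcal J$, $\eta_l$ vanishes as $x^*$ is approached from below. By (3.1) and Lemma 2.3,
$$
\log h(x^*)=b'x^*-\tfrac12\|b\|^2+O(\theta'),
$$
where $b$ is the mean of $PW$ under $\mu_a$. This proves (a) and (b).

In case (c), $\|x^*\|^2\ge1.9T/(1+\rho_{ij})$. The upper bound in Lemma 2.3 gives
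$$
g_{ij}\le(1-\rho_{ij}^2)^{-1/2}\exp(1+\|x^*\|-\tfrac12\|x^*\|^2)\le k^{-3}.\qquad\square
$$

We now interpolate between independent variables and the given ones. As in the expansion of Plefka (1982) for spin glasses, the means are held fixed along the way, which removes the terms that are linear in the correlations.

**LEMMA 3.2.** *Let $t\le2\sqrt T$ and $\xi\le k^{-1/10}$. Suppose that $|t_i-t|\le\xi$ and $\sum_l|\rho_{il}|\le k\xi$ for all $i$, and that $\rho_{ij}\le\varepsilon$ for $i\ne j$. Then*
$$
F(K)-\sum_lF(t_l)=\tfrac12\varphi(t)^2\sum_{i\ne j}\psi_t(\rho_{ij})+O\Big(k^{-2+o(1)}\,\xi\sum_{i,j}\rho_{ij}^2\Big).
$$

PROOF. For $0\le\tau\le1$, replace $u_l$ by $(\sqrt\tau\,u_l,\sqrt{1-\tau}\,e_l)\in\mathbb R^{p+k}$, and denote the left side by $\Delta(\tau)$. Then $\Delta(0)=0$. The function $\Delta$ is continuous on $[0,1]$, because all the polyhedra contain the unit ball and so the minimizing $a$ stays bounded.

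For $\tau<1$, let $f$ be the density of $G=(G_l)$, and write the minimizing tilt as $e^{\alpha'G}$. The tilted measure has mean zero. Thus $\int e^{\alpha'x}\nabla f=0$ over the orthant $\{x_l\le t_l\}$, which after integration by parts says that $\alpha_i=g_i$. By Plackett's identity and two integrations by parts, the derivative of $F(K)$ with respect to the $(i,j)$ correlation is $g_{ij}-\alpha_ig_j-\alpha_jg_i+\alpha_i\alpha_j$. Therefore
$$
\Delta'(\tau)=\sum_{i<j}\rho_{ij}(g_{ij}-g_ig_j).
$$

Put $\varrho_i=\sum_l\rho_{il}^2\ge1$ and $\Sigma=k^{-2}\sum_i\varrho_i\le\xi$. The Gram matrix has largest eigenvalue at most $k\xi$, so $\theta\le\Delta(\tau)+2\xi$ in Lemma 3.1. As long as $\Delta(\tau)\le k^{-1/20}$, that lemma applies with $\delta=\varepsilon$ and $b_i=0$. In cases (a) and (b) we also have $\theta\le\Delta(\tau)+2(\varrho_i+\varrho_j)/k$. In case (c), both $g_{ij}$ and $\varphi_{\tau\rho_{ij}}(t_i,t_j)$ are at most $k^{-3}$. In all cases, then,
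$$
g_{ij}-g_ig_j=\varphi_{\tau\rho_{ij}}(t_i,t_j)-\varphi(t_i)\varphi(t_j)+O\Big(k^{-2+o(1)}\Big[\Delta(\tau)+\frac{\varrho_i+\varrho_j}{k}\Big]\Big).
$$

For $-1<r\le\varepsilon$ and $x,y$ within $\xi$ of $t$, the function $\varphi_r(x,y)-\varphi(x)\varphi(y)$ and its first derivatives in $x$ and $y$ are $O(k^{-2+o(1)}|r|)$. Replacing $t_i$ and $t_j$ by $t$ and summing, we obtain
$$
\Delta'(\tau)=\tfrac12\varphi(t)^2\frac{d}{d\tau}\sum_{i\ne j}\psi_t(\tau\rho_{ij})+O\big(k^{o(1)}\xi\,[\Delta(\tau)+\Sigma]\big).
$$
The first term is $O(k^{o(1)}\Sigma)$. Gronwall's inequality gives $\Delta(\tau)\le k^{o(1)}\Sigma$, so the level $k^{-1/20}$ is never reached. Integration over $\tau$ completes the proof. □

## 4. The variance explained by k points

Let $M$ be the expected maximum of $k$ independent standard normal variables. It is classical that $M^2=T+O(\log T)$ and that $kQ(M)$ has a limit $c_0>0$ [Cramér (1946), Section 28.6]. Integration by parts gives $M=k(k-1)\int\Phi^{k-2}\varphi^2$.

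For a level $s$, put
$$
t=\frac sM+\frac M2,\qquad t_j=\frac s{\sigma_j}+\frac{\sigma_j(1+d_j)}2 .
$$
We compare $H(s)=\Pr[\max Z_j\le s]$ with the distribution function $H_0(s)=\Phi(t)^k$, which has mean $M^2/2$. Let $\mathcal I=[s_-,s_+]$ be the set of levels with $kQ(t)\le10T$ and $t\le2\sqrt T$. Then $s_-=M^2/2-O(\log T)$ and $s_+\sim3T/2$.

For $s>0$ we have $t_j\ge\sqrt{2s}$, and $Q(\sqrt{2s_-})\le11T/k$. Section 3 therefore applies to the polyhedron $\{\max Z_j\le s\}$ for every $s\in\mathcal I$. Its quantity $\Delta_0$ is $\Delta_0(s)=\log H(s)-\sum F(t_j)$.

Write $\langle f\rangle=\int_{\mathcal I}fH_0\,ds$. Then
$$
\langle1\rangle\le CT,\qquad\langle\varphi(t)\rangle=\frac Mk\big(1+O(T/k)\big),\qquad\langle\varphi(t)^2\rangle=\frac{M^2}{k^2}\big(1+O(T/k)\big).\tag{4.1}
$$
Let $\psi$ and $\omega$ be the averages of $\psi_t$ and $\omega_t$ over $\mathcal I$ with weight $H_0\varphi(t)^2$. They satisfy (2.3), and $\omega\le C/T$.

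We have $(M^2-V)/2=\int(H-H_0)\,ds$. Below $\mathcal I$ the integrand is at least $-H_0$, and above $\mathcal I$ it is at least $-ke^{-s}$. These ranges together contribute at least $-k^{-3/2}$. On $\mathcal I$ we use $H-H_0\ge H_0\log(H/H_0)$. By (2.2) and (4.1),
$$
\frac{M^2-V}2+\frac{M^2}{2k}\ \ge\ \sum_j\langle F(t_j)-F(t)\rangle+\langle\Delta_0\rangle-2k^{-3/2}.\tag{4.2}
$$

**LEMMA 4.1.** *For each $j$,*
$$
\langle F(t_j)-F(t)\rangle\ge ck^{-1}\min\{1,(\sigma_j-M)^2\}-k^{-5/2}.
$$
*If $|\sigma_j-M|\le k^{-1/4}$, the term $(1-k^{-1/5})\frac{M^2}{2k}\min\{d_j,k^{-1/2}\}$ may be added on the right.*

PROOF. First let $d_j=0$. Write $\sigma_j=\sigma=M+x$ and $s=M^2/2+\zeta$, and denote the left side by $e(x)$. Then $t_j^2=2s+z^2$ with $z=s/\sigma-\sigma/2$. For bounded $x$ and $\zeta$,
$$
z\to-x,\qquad kQ(t_j)\to c_0e^{-\zeta-x^2/2},\qquad H_0\to\exp(-c_0e^{-\zeta}).
$$
On all of $\mathcal I$, and for all $\sigma$, we have $kH_0Q(t_j)\le C\exp(-\zeta-ce^{-\zeta})$.

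For $|x|\le\frac12$, the second derivative
$$
\partial_\sigma^2F(t_j)=F''(t_j)z^2/\sigma^2+2sF'(t_j)/\sigma^3
$$
is $O((1+\zeta^2)Q(t_j))$, and it equals $(1-x^2+o(1))Q(t_j)$ for bounded $\zeta$. By dominated convergence, $ke''(x)\to(1-x^2)e^{-x^2/2}$ uniformly for $|x|\le\frac12$. Also $e(0)=0$, and
$$
e'(0)=\langle F'(t)(1-t/M)\rangle=O(T^C/k^2),
$$
because $\int\Phi^{k-1}\varphi\,(1-t/M)\,dt=0$. This proves the bound for $|x|\le\frac12$.

For fixed $\zeta$, $t_j$ is convex in $\sigma$ with its minimum at $M+o(1)$. Its minimum over $|x|\ge\frac12$ is therefore attained at $x=\pm\frac12$. Dominated convergence gives $ke(x)\ge1-e^{-1/8}-o(1)$ uniformly for $|x|\ge\frac12$.

Finally, $F(t_j)$ increases with $d_j$. If $|x|\le k^{-1/4}$, the increase is at least $\frac12M\min\{d_j,k^{-1/2}\}\varphi(t)(1-C\sqrt Tk^{-1/4})$. Now use (4.1). □

**THEOREM 4.1.** *Suppose that $y_1,\dots,y_k$ satisfy $V\ge M^2(1-2/k)$. Then $\langle\Delta_0\rangle\le CT/k$, and there is a set $S$ of at least $k-\nu k$ indices such that*
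$$
k^2\Big(\frac V{M^2}-1\Big)\le k-\sum_{i,j\in S,\ i\ne j}\psi(\rho_{ij})-k\sum_{j\in S}d_j+\nu k.\tag{4.3}
$$
*For $j\in S$ we have $|\sigma_j-M|\le k^{-1/4}$, $d_j\le k^{-1/2}$, and $|t_j-t|\le2k^{-1/4}$ on $\mathcal I$.*

PROOF. The left side of (4.2) is at most $CT/k$. By Lemma 4.1, $\langle\Delta_0\rangle\le CT/k$, and all but $CT\sqrt k$ indices satisfy the stated bounds on $\sigma_j$ and $d_j$. These bounds imply the one on $t_j$. Discard the other indices; the remaining $d_j$ have bounded sum. Choose a level with $|s-M^2/2|\le1$ and $\Delta_0(s)\le CT/k$. At this level $\varphi(t)\ge1/k$.

We first remove large positive correlations. Suppose $\rho_{ij}>\varepsilon$, and let $K$ be the intersection of the two corresponding half-spaces. For $\|a\|\le1/T$,
$$
\log E[1_Ke^{a'W}]=\tfrac12\|a\|^2+\log\Pr[W+a\in K]\ge\log\Pr[W\in K]+\tfrac12\|a\|^2-T^C\|a\|/k .
$$
By convexity the minimum over $a$ lies in this ball, so $F(K)\ge\log\Pr[W\in K]-T^C/k^2$. Furthermore,
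$$
\Pr[W\in K]-\Phi(t_i)\Phi(t_j)\ge\int_0^\varepsilon\varphi_r(t_i,t_j)\,dr\ge k^{-2}e^{\sqrt T/4}.
$$
Hence $F(K)-F(t_i)-F(t_j)\ge k^{-2}e^{\sqrt T/5}$. By Lemma 2.2, the sum of these differences over disjoint pairs is at most $\Delta_0(s)$. A maximal family of disjoint pairs with $\rho_{ij}>\varepsilon$ therefore has at most $\nu k$ members. Discard them, and call the remaining index set $S_1$.

Next apply Lemma 3.2, at the same level and with $\xi=k^{-1/10}$, to any subset of $S_1$ of size $\lfloor k^{9/10}\rfloor$. By Lemma 2.2, its left side is at most $\Delta_0(s)$. Since $\psi_t(\rho)\ge\rho^2/2$, the sum of the $\rho_{ij}^2$ over the subset is at most $CTk$. Averaging over subsets gives
$$
\sum_{i,j\in S_1}\rho_{ij}^2\le CTk^{6/5}.
$$
Discard the at most $CTk^{7/10}$ indices $i$ with $\sum_{l\in S_1}\rho_{il}^2>\sqrt k$, and let $S$ be the rest.

Lemma 3.2 now applies to $S$ at every level in $\mathcal I$, with $\xi=2k^{-1/4}$. Together with Lemma 2.2 it gives
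$$
\Delta_0(s)\ge\tfrac12\varphi(t)^2\sum_{i,j\in S,\ i\ne j}\psi_t(\rho_{ij})-k^{-21/20+o(1)}.
$$
In particular, $\sum\psi(\rho_{ij})\le Ck$. Substituting this inequality and Lemma 4.1 into (4.2), and using (4.1), yields (4.3). □

We shall compare principal points with two explicit patterns.

**LEMMA 4.2.** *Principal points satisfy the following bounds.*

(a) *If $p\ge k-1$, then $V\ge M^2k(k-1)^{-2}\sum_{h<k}\lambda_h$.*

(b) *If $n\le k\le2n$, $p\ge n$, $\lambda_n\ge1-k^{-3}$ and $m=k-n$, then*
$$
k^2(V/M^2-1)\ge k-2m(1-\omega)-\nu k .
$$

PROOF. (a) Let the $u_j$ form a regular simplex in the first $k-1$ coordinates. The event that $u_j'W$ is largest has probability $1/k$, and on it $W$ has mean $M\sqrt{k/(k-1)}\,u_j$. Approximating $X$ by its conditional mean on these events explains the stated variance.

(b) Take $v_j=Mu_j$, where the $u_j$ consist of $m$ antipodal pairs on the first $m$ axes and a regular simplex of $n-m$ unit vectors in the next $n-m$ coordinates. Setting $d_j=0$ changes $V$ by only $O(T/k^3)$, so we do this. All $\rho_{ij}$ with $i\ne j$ are nonpositive, so $H\le H_0$ by Slepian's inequality.

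By symmetry, the minimum defining $F(K)$ for $K=\{\max Z_j\le s\}$ is at $a=0$. Thus $\log H=F(K)$ on $\mathcal I$. (If $n-m=1$, the single unit vector causes an error $O(T^C/k^2)$.) Lemma 2.4 shows that $\sum_{i\ne j}\psi_t(\rho_{ij})=2m(1-\omega_t)+O(T)$. Lemma 3.2 with $\xi=2/k$ then gives
$$
H/H_0-1=\tfrac12\varphi(t)^2\,[2m(1-\omega_t)-k]+O(k^{-2+o(1)})
$$
on $\mathcal I$. Integrate, using (4.1). □

## 5. Principal points of nearly spherical normal distributions

Recall that $\lambda_1=1$. In both theorems below, Lemma 4.2 shows that Theorem 4.1 applies to any set of principal points. With $S$ as in that theorem, put
$$
R=(\rho_{ij})_{i,j\in S},\qquad B=\sum_{j\in S}u_ju_j',\qquad \Psi=\sum_{i,j\in S,\ i\ne j}\psi(\rho_{ij}).
$$
The matrices $R$ and $B$ have the same nonzero eigenvalues.

**THEOREM 5.1.** *Fix $0\le A<2$. If $k$ is sufficiently large, $p\ge k-1$ and $\lambda_{k-1}\ge1-A/k$, then every set of $k$ principal points of $X$ spans a subspace of dimension at least $k-Ck/\log k$.*

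PROOF. By the theorem of Tarpey, Li and Flury, the points lie in the first $k-1$ coordinates, so we regard $B$ as a matrix of order $k-1$. Fix $A'\in(A,2)$. For $h<k$, the numbers $A_h=k(\lambda_h^{-1}-1)$ lie in $[0,A']$, and $k\sum_Sd_j=\sum A_hB_{hh}$.

Lemma 4.2(a) gives $k^2(V/M^2-1)\ge k-\sum A_h-C$. Since $\operatorname{tr}(I-B)=O(\nu k)$, (4.3) implies
$$
\Psi\le\sum_h\Big(A_h-\frac{A'}2\Big)(1-B_{hh})+\nu k\le\frac{A'}2\|B-I\|_1+\nu k\le\frac{A'}2\|R-I\|_1+\nu k .
$$
Choose a symmetric orthogonal matrix whose inner product with $R-I$ is $\|R-I\|_1$, and use its entries as the numbers $z$ in (2.3). This gives $\Psi\ge\|R-I\|_1-\omega k$. Hence $\|R-I\|_1\le Ck/T$. Each zero eigenvalue of $R$ contributes 1 to this norm, so $R$ has rank at least $k-Ck/T$. □

**THEOREM 5.2.** *Fix $A>2$. Suppose that $k$ is sufficiently large, $n\le k\le2n$, $p>n$, and*
$$
\lambda_n\ge1-k^{-3},\qquad\lambda_{n+1}\le1-A/k .
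$$
*Then every set of $k$ principal points of $X$ spans a subspace of dimension $n+O(\nu k)$.*

*Moreover, after at most $\nu k$ points are discarded, one can form $k-n+O(\nu k)$ disjoint pairs among the rest, such that the cosine of the angle between two points is $-1+O(\nu)$ if they form a pair and $O(\nu)$ otherwise.*

We prepare the proof with two lemmas, both under the hypotheses of the theorem. Put $m=k-n$, and let $f_j$ be the squared length of the part of $u_j$ outside the first $n$ coordinates.

**LEMMA 5.1.** *We have $\sum_Sf_j\le\nu k$. There are $m+O(\nu k)$ disjoint pairs in $S$ whose adjacency matrix $N$ satisfies $\|R-I+N\|_2^2\le\nu k$.*

PROOF. Since $kd_j\ge Af_j$, (4.3) and Lemma 4.2(b) give
$$
\Psi+A\sum_Sf_j\le2m(1-\omega)+\nu k.\tag{5.1}
$$
Let $m_1=\max\{|S|-n,0\}=m+O(\nu k)$, and let $P=(p_{ij})$ project on eigenvectors belonging to the $m_1$ smallest eigenvalues of $R$. The $n$ largest eigenvalues of $B$ have sum at least $\sum_S(1-f_j)$, so
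$$
\operatorname{tr}(PR)=m_1+\sum_{i\ne j}p_{ij}\rho_{ij}\le\sum_Sf_j .
$$

Fix $\alpha$ with $1<\alpha<\min\{A/2,\sqrt2\}$. Call distinct indices $i,j$ a pair if $p_{ij}>1/(2\alpha)$. Since $\sum_{j\ne i}p_{ij}^2=p_{ii}-p_{ii}^2\le\frac14$, the pairs are disjoint and $|p_{ij}|\le\frac12$ for $i\ne j$. Let $m_0$ be the number of pairs, put $x=\sum_{\rm pairs}2p_{ij}$, and let $P_0$ project on the span of the vectors $e_i+e_j$ belonging to pairs. Then $x\le\operatorname{tr}(PP_0)\le\min\{m_0,m_1\}$. The sum of $p_{ij}^2$ over off-diagonal positions that are not pairs is at most
$$
\|P-P_0\|_2^2\le(m_1-x)+(m_0-x).
$$

Apply (2.3) with $z=-1$ on pairs and $z=-2\alpha p_{ij}$ elsewhere. Collecting terms gives
$$
\begin{aligned}
\Psi+2\alpha\operatorname{tr}(PR)\ge{}&2m_1(1-\omega)+(2\alpha-2-6\omega)(m_1-x)+(2-10\omega)(m_0-x)\\
&+2\sum_{\rm pairs}(1+\rho_{ij})(2\alpha p_{ij}-1).
\end{aligned}
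$$
Compare this with (5.1). The four nonnegative quantities $\sum_Sf_j$, $m_1-x$, $m_0-x$ and the last sum are all at most $\nu k$.

Now $2\alpha p_{ij}-1=(\alpha-1)-\alpha(1-2p_{ij})$ and $\sum_{\rm pairs}(1-2p_{ij})=m_0-x$. It follows that $\sum_{\rm pairs}(1+\rho_{ij})\le\nu k$. By (2.3), the pairs alone contribute at least $2m(1-\omega)-\nu k$ to $\Psi$. The other terms therefore sum to at most $\nu k$, and $\psi(\rho)\ge\rho^2/2$ completes the proof. □

The lemma gives $\|B\|_2^2\le Ck$ and shows that the largest eigenvalue of $B$ is at most $\sqrt k$. For every projection $P$ of rank at most $\nu k$, the Cauchy–Schwarz inequality yields
$$
\sum_{i\in S}\|Pu_i\|^2=\operatorname{tr}(PB)\le\nu k.\tag{5.2}
$$
This applies to the span of the $u_l$ with $l\notin S$. We also have $\sum_{i\in S}\sum_{l=1}^k\rho_{il}^2\le Ck+\nu k\sqrt k$. By deleting $\nu k$ further indices together with their partners, we obtain $S'\subset S$ such that, for $i\in S'$,
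$$
|\rho_{il}+N_{il}|\le\nu\quad(1\le l\le k,\ l\ne i),\qquad\sum_{l=1}^k\rho_{il}^2\le\nu\sqrt k.\tag{5.3}
$$
Here $N_{il}=0$ for $l\notin S$. From now on, $R$ and $N$ are restricted to $S'$.

Lemma 5.1 says that the minor coordinates are small on average. To bound their rank we use Lemma 2.1, and so we must estimate $L$. Call a matrix *negligible* if it is the sum of a matrix of rank at most $\nu k$ and a matrix of operator norm at most $\nu$. Sums and products of two negligible matrices are negligible, and so are products with matrices of bounded operator norm. Either of $\|E\|_1\le\nu k$ and $\|E\|_2^2\le\nu k$ implies that $E$ is negligible.

**LEMMA 5.2.** *We have $k\pi_i\ge1-\nu$ for $i\in S'$. The restriction of $k^2L$ to $S'$ is the sum of $N$, a diagonal matrix and a negligible matrix.*

PROOF. Fix distinct $i,j\in S'$. Condition on $Z_i=Z_j$ or, if $i,j$ are not a pair, on $Z_i=Z_j=s\in\mathcal I$. Consider the indices $l\in S'$ other than $i$, $j$ and their partners. Under either conditioning, (5.3) shows that these $G_l$ have means $O(\nu)$, variances $1-O(\nu)$ and correlations at most $\nu$. Slepian's inequality, applied with equicorrelated variables, gives for $s\in\mathcal I$
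$$
\Pr[Z_l\le s\text{ for all these }l\mid\cdot\,]\le\Phi(t+\nu)^{k-\nu k}+k^{-20}\le2H_0(s)+k^{-20}.\tag{5.4}
$$

Split $w_{ij}$ according to the common value $s$ of $Z_i$ and $Z_j$. By (5.4) at $s_-$, the range $s\le s_-$ contributes $O(k^{-20})$. If $\rho_{ij}=-1$, the common value is negative and there is no other contribution. Otherwise the remainder is
$$
\frac1{\sigma_i\sigma_j}\int_{s_-}^\infty\varphi_{\rho_{ij}}(t_i,t_j)\Pr[\max_lZ_l\le s\mid Z_i=Z_j=s]\,ds .
$$
We have $\varphi_\rho(t_i,t_j)\le(1-\rho^2)^{-1/2}e^{-2s/(1+\rho)}$. Hence $w_{ij}=O(k^{-5})$ for a pair, and for other $i,j$ the range $s>s_+$ contributes $O(k^{-5})$.

Suppose now that $i,j$ are not a pair. Call $s\in\mathcal I$ *regular* if $\Delta_0(s)\le k^{-1/4}$. By Theorem 4.1, the integral of $H_0$ over the other levels of $\mathcal I$ is at most $CTk^{-3/4}$. By (5.4), these levels contribute at most $T^Ck^{-11/4}$ to $w_{ij}$.

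At a regular level, $\log H=\sum F(t_l)+\Delta_0=\log H_0+O(\nu)$. The integrand above equals $Hg_{ij}$, where $g_{ij}$ refers to $\mu_0$. By (5.3) and Lemma 3.1 with $\delta=1/T$,
$$
g_{ij}=\varphi(t_i-b_i)\varphi(t_j-b_j)\Big[1+O\big(T^C(|\rho_{ij}|+\Delta_0+\nu k^{-1/2})\big)\Big].
$$
Write $\varphi(t_i-b_i)/\sigma_i=(1+\eta_i(s))\varphi(t)/M$, where $|\eta_i|\le\nu$. Since $\langle\Delta_0\rangle\le CT/k$, we obtain
$$
k^2w_{ij}=J_{ij}+O(T^C|\rho_{ij}|+\nu k^{-1/2}),\tag{5.5}
$$
where
$$
J_{ij}=\frac{k^2}{M^2}\int_{\rm regular}(1+\eta_i)(1+\eta_j)H\varphi(t)^2\,ds .
$$

Use this formula to define $J_{ij}$ for all $i,j\in S'$. By (4.1), $J_{ij}=1+O(\nu)$. The matrix $J$ is the sum of a matrix of rank at most 2 and a positive semidefinite matrix of trace at most $\nu k$, so it is negligible. By Lemma 5.1, the errors in (5.5) have sum of squares at most $\nu k$. On pairs, $k^2w_{ij}=J_{ij}-1+O(\nu)$. This proves the assertion about $L$.

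Finally, Lemma 3.1(a) and (4.1) give $\pi_i\ge\sigma_i^{-1}\int_{\rm regular}Hg_i\,ds\ge(1-\nu)/k$. □

PROOF OF THEOREM 5.2. For $j\in S'$ we have $\|y_j/\sigma_j-u_j\|^2\le d_j\le k^{-1/2}$, so the statement about angles follows from Lemma 5.1 and (5.3). The matrix $I-N$ has $n+O(\nu k)$ eigenvalues that are at least 1. By Lemma 5.1, $R$ has rank at least $n-\nu k$. It remains to bound the dimension from above.

Let $\Gamma$ be the restriction of $k^2(L-\Pi)$ to $S'$. By Lemma 5.2, $\Gamma$ differs by a negligible matrix from $\Gamma_0=\operatorname{diag}(\alpha_i)+N$, for certain numbers $\alpha_i$. We determine these numbers from self-consistency.

Let $\mathcal U$ consist of the vectors supported on the first $n$ coordinates and orthogonal to every $v_l$ with $l\notin S'$. If $e\in\mathcal U$ and $\|e\|\le1$, the vector $z=(v_l'e/M)_l$ vanishes outside $S'$. By Lemma 2.1 and $\lambda_n\ge1-k^{-3}$, the entries of $\Gamma z$ are $O(1/k)$. Let $R_{\mathcal U}$ be the Gram matrix of the projections of the $u_i$, $i\in S'$, on $\mathcal U$, and put $U=\operatorname{diag}(\sigma_i/M)R_{\mathcal U}$. Each column of $U$ is such a vector $z$, so $\Gamma U$ is negligible.

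By (5.2) and Lemma 5.1, the positive semidefinite matrix $R-R_{\mathcal U}$ has trace at most $\nu k$. Thus $U-(I-N)$ is negligible. Put $\Theta=\operatorname{diag}(1/(1+|\alpha_i|))$. The matrices $\Theta$ and $\Theta\Gamma_0$ have bounded operator norm, and therefore $\Theta\Gamma_0(I-N)$ is negligible.

This last matrix is block diagonal with blocks of order at most 2, so all but $\nu k$ of its blocks have norm at most $\nu$. Its diagonal entries are $(\alpha_i-1)/(1+|\alpha_i|)$ for paired indices and $\alpha_i/(1+|\alpha_i|)$ for the others. With at most $\nu k$ exceptions, then, $\alpha_i=1+O(\nu)$ in the first case and $\alpha_i=O(\nu)$ in the second. Hence $\Gamma-(N^2+N)$ is negligible. The eigenvalues of $N^2+N$ are 0 or 2, so
$$
z'\Gamma z\le(2+\nu)\|z\|^2\tag{5.6}
$$
on a subspace of codimension at most $\nu k$.

Suppose the principal points span dimension $n+r$. The vectors $(v_{1h},\dots,v_{kh})'$ with $h>n$ then span a space of dimension at least $r$. By Lemma 2.1, $z'Lz\ge\lambda_{n+1}^{-1}z'\Pi z$ on this space. Its elements that vanish outside $S'$ form a subspace of dimension at least $r-\nu k$, on which Lemma 5.2 gives
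$$
z'\Gamma z\ge Ak\,z'\Pi z\ge A(1-\nu)\|z\|^2 .
$$
Since $A>2$, comparison with (5.6) shows that $r\le\nu k$. □

Principal points need not be unique. In the corollary, $q(k)$ is the dimension spanned by an arbitrarily chosen set of $k$ principal points.

**COROLLARY 5.1.** *Fix $1<\beta<2$, and let $\Lambda=\operatorname{diag}(I_n,(1-\beta/n)I_n)$. If $n\to\infty$, $k\le2n$ and $k/n\to x>0$, then (1.1) holds. Consequently:*

(a) *For every $\eta>0$ there are a normal distribution and integers $k<k'\le(1+\eta)k$ with $q(k')\le(\frac12+\eta)q(k)$.*

(b) *For every $r$ there is a normal distribution for which $q(k+1)\le q(k)-r$ for some $k$.*

PROOF. Choose $A$ strictly between $\beta x$ and 2. Apply Theorem 5.1 if $x<2/\beta$, and Theorem 5.2 if $x>2/\beta$. This proves (1.1).

Now take $1<x_1<2/\beta<x_2\le2$. As $k$ increases from $\lfloor x_1n\rfloor$ to $\lfloor x_2n\rfloor$, the dimension falls from $(x_1+o(1))n$ to $(1+o(1))n$. Taking $\beta$ near 1 and $x_2-x_1$ small gives (a). The average decrease per step tends to $(x_1-1)/(x_2-x_1)$, which can be made arbitrarily large. This gives (b). □

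The hypotheses used here survive small perturbations of $\Lambda$, so (a) and (b) also occur with distinct eigenvalues.

## 6. Example

The ratio $1-2/k$ can be seen exactly in the cross-pattern. Let $k=2n\ge4$, $\lambda_1=\dots=\lambda_n=1$ and $p>n$. The points $\pm ae_1,\dots,\pm ae_n$, with $a=E\max_{h\le n}|X_h|$, are self-consistent [Tarpey (1998)]. Opposite points have no common facet, and by symmetry all other $w_{ij}$ have a common value $w$. Lemma 2.1 gives $(k-2)w=1/k$. The largest eigenvalue of $\Pi^{-1}L$ is therefore $k^2w=k/(k-2)$.

Move the $j$th point by $\tau z_j$ along axis $n+1$. By the formula for the Hessian of the loss [see Pagès and Yu (2014)], the loss changes by
$$
\tau^2(z'\Pi z-\lambda_{n+1}z'Lz)+o(\tau^2).
$$
Such a move can improve the cross to second order exactly when $\lambda_{n+1}>1-2/k$. For $k=4,6,8$ the thresholds are $1/2$, $2/3$ and $3/4$, so a larger cross is harder to lift out of its subspace. For $k=16$ and $\lambda_9=1$ we recover the Hessian eigenvalue $-1/56$ of Gou and Long (2026b). This calculation is only local. Theorems 5.1 and 5.2 show that, asymptotically, the same threshold governs the global optimum.

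## 7. Discussion and outlook

The theorem of Tarpey, Li and Flury reduces the search for principal points to a search over leading principal subspaces. A natural shortcut is to begin the search for $k+1$ points at the dimension found for $k$ points, and to move only upward. Corollary 5.1 shows that a search confined to patterns spanning at least that dimension can miss the optimum, even for normal distributions.

Our results are asymptotic, and we have not made the constants explicit. We do not know the smallest $p$ for which $q(k)$ can decrease. Nor do we know whether the error terms in the two theorems can be reduced to zero, or whether the whole collapse can occur in a single step. The last question requires an analysis of the case $A\to2$.

Finally, the factor $1/2$ in Corollary 5.1 arises because a cross has two points per dimension. It would be interesting to know whether this is the worst case, that is, whether $q(k')\ge(\frac12-o(1))q(k)$ for all normal distributions and all $k'>k$, as $q(k)\to\infty$. The same question can be asked for other elliptical distributions.

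## REFERENCES

ALCALA, J., ANDREEVA, R., KOBZAR, V. A., MIXON, D. G., NA, S., SULE, S. and XIE, Y. (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.

CRAMÉR, H. (1946). *Mathematical Methods of Statistics.* Princeton Univ. Press.

FLURY, B. (1990). Principal points. *Biometrika* **77** 33–41.

FLURY, B. (1993). Estimation of principal points. *J. Roy. Statist. Soc. Ser. C* **42** 139–151.

GOU, Y. and LONG, C. (2026a). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.

GOU, Y. and LONG, C. (2026b). Sixteen-point quantizers of the standard Gaussian: symmetric codes and certified bounds. arXiv:2612.26563.

GRAF, S. and LUSCHGY, H. (2000). *Foundations of Quantization for Probability Distributions. Lecture Notes in Math.* **1730**. Springer, Berlin.

LUSCHGY, H. and PAGÈS, G. (2014). Constructive quadratic functional quantization and critical dimension. *Electron. J. Probab.* **19**, no. 50, 1–19.

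MILMAN, E. and NEEMAN, J. (2022). The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* **195** 89–206.

MULGUND, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

NAKAMURA, S. and TSUJI, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

PAGÈS, G. and YU, J. (2014). Pointwise convergence of the Lloyd algorithm in higher dimension. arXiv:1401.0192.

PLACKETT, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.

PLEFKA, T. (1982). Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A* **15** 1971–1978.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

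TARPEY, T. (1998). Self-consistent patterns for symmetric multivariate distributions. *J. Classification* **15** 57–79.

TARPEY, T., LI, L. and FLURY, B. D. (1995). Principal points and self-consistent points of elliptical distributions. *Ann. Statist.* **23** 103–112.
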